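\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Batch-size thresholds for kernel-based potential\\
mean-field games with biased $V$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
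Nakano's convergence theorem for potential mean-field games with a maximum
mean discrepancy (MMD) penalty applies to the expectation of an unbiased
$U$-statistic loss. We ask how far it extends to the usual, biased
$V$-statistic. The dimension and kernel are fixed, the target has finite
energy, and the penalty weight $\lambda$ and batch size $N$ both diverge.
For every kernel allowed in that theorem, the cost of near-minimizers of the
expected biased loss converges to the constrained value if $\lambda=O(N^2)$.
For the Gaussian kernel the exponent $2$ is sharp. Suppose that
$\lambda\ge N^{2+\epsilon}$ and that the target is compactly supported, or is
a finite Gaussian mixture with a common isotropic covariance. Then the cost
diverges and the total variation distance from the terminal law to the target
tends to one, although the MMD tends to zero. For Mat\'ern kernels of integer
Sobolev order $s\ge2$, $s>d/2$, convergence holds for all targets if and only
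if $\log\lambda=O(\log N)$. For the Laplace kernel on the line, no relation
between $\lambda$ and $N$ is needed.
\end{abstract}

\section{Introduction}\label{sec:1}

A potential planning mean-field game (MFG) \cite{LL,ACC} asks for the cheapest
way to steer a population from a law $\mu_0$ to a law $\mu$. Without
interaction it is the Schr\"odinger bridge problem. Nakano \cite{Nak1,Nak2}
replaces the terminal constraint by the penalty
$\lambda\gamma_K(\mathcal L(X_T),\mu)^2$, where $\gamma_K$ is the MMD of a
kernel $K$. The cost of near-minimizers then tends to the constrained value as
$\lambda\to\infty$ \cite[Theorem~4.9]{Nak2}. The algorithm of \cite{Nak2}
estimates the penalty on fresh batches of $N$ paths by a random Fourier
$U$-statistic. This estimator is unbiased, so the theorem applies to its
expected loss for every $N\ge2$.

The standard random Fourier estimator is a $V$-statistic, with bias $O(1/N)$.
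In the experiments of \cite[Section~5.1.4]{Nak2} the two estimators train
equally well, and the explanation offered is that near the optimum the bias
hardly depends on the control. This suggests that the theorem might hold for
the biased loss whenever $N\to\infty$. A uniform bound on the bias proves it
only for $\lambda=o(N)$.

In this paper we show that the extension can fail, and that the threshold
depends strongly on the kernel. The effect of the bias is to raise the mass of
the target from $1$ to $N/(N-1)$. The controlled law is therefore drawn to the
probability measure $\nu_N$ nearest to this heavier target. Although $\nu_N$
is within $O(1/N)$ of $\mu$ in MMD, it solves an obstacle problem and may be
singular. A diffusion can approach a singular law only at unbounded cost.

\paragraph{Relation to existing work.}
Penalty limits for bridge and planning problems are studied in
\cite{GZZ,HT,MTX,BDH}, with penalties that are minimized at the target. Both
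MMD estimators are classical \cite{Gre}, and random features are due to
\cite{RR}. Bellemare et al.\ \cite{Bel} showed, for the Wasserstein distance,
that minibatch bias can move a minimizer. Bi\'nkowski et al.\ \cite{Bin}
examined gradient bias for MMD losses.

The static problem behind $\nu_N$ is an attraction--repulsion problem with
unequal masses. The closest results we know are those of Di~Francesco,
Fornasier, H\"utter and Matthes \cite{DFHM} on the line. Under a heavier
attracting profile, their equilibrium is a truncation of the profile for the
kernel $|x|$ and a Dirac mass for the kernel $|x|^2$.
Proposition~\ref{prop:tv}(ii) below is an analogue of the first fact.
Fornasier, Huang and Sun \cite{FHS} characterize stationary states for power
kernels by a free-boundary problem. The link between interaction energies and
obstacle problems is used in \cite{CDM}, and \cite{BCLR} shows that mild
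repulsion produces singular minimizers. We know of no earlier threshold for
the joint limit in which the excess mass vanishes and the penalty diverges.
Our Mat\'ern estimate borrows the principle that a set with holes at many
scales is small \cite{KR}, in the form of the exponential integrability of the
Marcinkiewicz integral \cite{Zyg}.

\paragraph{Scope.}
The results concern near-minimizers, over all admissible controls, of the
expected loss in continuous time. This is the function that training on fresh
batches seeks to minimize. We do not analyse the iterates of an optimizer. The
dimension and kernel are fixed, and \emph{convergence} means convergence of
the control cost to the constrained value.

\paragraph{Contributions.}
Let $\lambda,N\to\infty$, and let the target have finite energy.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every kernel satisfying assumption (A) of \cite{Nak2}, the condition
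$\lambda=O(N^2)$ gives convergence (Theorem~\ref{thm:all}).
\item For the Gaussian kernel, $\lambda\ge N^{2+\epsilon}$ forces the cost to
diverge for every compactly supported target and for a class of targets with
Gaussian tails (Theorem~\ref{thm:gauss}). The class includes the
Gaussian-shift and bimodal benchmarks of \cite{Nak2}. For these targets the
biased loss needs batches of size $\lambda^{1/2-o(1)}$, whereas the unbiased
loss needs only $N=2$.
\item For Mat\'ern kernels of integer order $s\ge2$, $s>d/2$, convergence holds
for all targets exactly when $\lambda$ is at most polynomial in $N$. In the
remaining integer case $d=s=1$ it always holds (Theorem~\ref{thm:matern}).
\end{enumerate}

Section~\ref{sec:2} introduces the biased loss. Section~\ref{sec:3} describes
the measure $\nu_N$, and Section~\ref{sec:4} states the thresholds. The proofs
are collected in Section~\ref{sec:5}.

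\paragraph{Notation.}
We write $\cP(\RR^d)$ for the Borel probability measures, $\mathcal L(X)$ for
the law of $X$, and $H(\cdot\,|\,\cdot)$ for relative entropy. We put
$M_2(\nu)=\int|x|^2d\nu$ and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. An
absolutely continuous measure is identified with its density. Further, $|E|$
is Lebesgue measure, $B_R$ is the centred ball of radius $R$, and $\sn_\tau$
is the density of $\mathcal N(0,\tau I_d)$. We fix a smooth radial probability
density $\varphi$ supported in $B_1$ and set $\varphi_t=t^{-d}\varphi(\cdot/t)$.
The positive constants $C$ (large) and $b$ (small) may change from line to
line and never depend on $N$ or $\lambda$.

\section{Potential mean-field game with a biased terminal loss}\label{sec:2}

\subsection{The control problem}

We use the setting of \cite{Nak2}. Throughout, the kernel satisfies
\begin{enumerate}
\item[(A)] $K(x,y)=\Phi(x-y)$, where $\Phi$ is integrable and
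$\Phi(x)=\int e^{\mathrm i\xi\cdot x}\rho(\xi)\,d\xi$ for an even, continuous,
integrable and strictly positive function $\rho$.
\end{enumerate}
Let $\cH$ be the reproducing kernel Hilbert space of $K$. For finite signed
measures put $\langle\eta,\eta'\rangle_K=\iint K\,d\eta\,d\eta'$, with norm
$\|\cdot\|_K$. The MMD $\gamma_K(\nu,\mu)=\|\nu-\mu\|_K$ metrizes weak
convergence on $\cP(\RR^d)$ \cite[Remark~2.1]{Nak2}.

Fix $T,\sigma>0$, $c\ge0$, a law $\mu_0$ with $M_2(\mu_0)<\infty$, and a
second kernel $W$ satisfying (A). Put
$\mathcal R[\nu]=\frac12\iint W\,d\nu\,d\nu$. An admissible control
$u\in\mathcal A$ is a Borel drift, together with a weak solution of
$dX_t=u(t,X_t)\,dt+\sigma\,dB_t$, $X_0\sim\mu_0$, whose cost
\[
 A(u):=\frac12\EE\int_0^T|u(t,X_t)|^2dt
 +c\int_0^T\mathcal R[\mathcal L(X_t)]\,dt
\]
is finite. Write $\nu^u=\mathcal L(X_T)$ and
$\cE(\nu)=\inf\{A(u):\nu^u=\nu\}$. A target $\mu$ is \emph{feasible} if
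$\cE(\mu)<\infty$, and $\cE(\mu)$ is then the constrained value $H_c^*$ of
\cite{Nak2}. If $P$ is the uncontrolled path law, then
\cite[Lemmas~4.7 and~4.8]{Nak2} give
\begin{equation}\label{eq:ent}
 \cE(\nu)=\inf\Bigl\{\sigma^2H(Q\,|\,P)+c\int_0^T\mathcal R[Q_t]\,dt:\
 Q_0=\mu_0,\ Q_T=\nu\Bigr\}.
\end{equation}
For a finite measure $\zeta\ge0$ set
$\cS(\zeta)=\int(\log_+\zeta+|x|^2)\,\zeta\,dx$, with $\cS(\zeta)=\infty$ if
$\zeta$ has no density.

\begin{lem}[Cost of a terminal law]\label{lem:cost}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cE$ is weakly lower semicontinuous, and
$\cE(\nu)\ge\sigma^2H(\nu\,|\,P_T)$.
\item $\cS(\nu)\le C(1+\cE(\nu))$ and $\cE(\nu)\le C(1+\cS(\nu))$ for all
$\nu\in\cP(\RR^d)$.
\item Let $\mu$ be feasible. Suppose $\nu'_n=\mu'_n+\zeta_n\in\cP(\RR^d)$,
where $0\le\mu'_n\le\mu$, $\zeta_n\ge0$, $\zeta_n(\RR^d)\to0$ and
$\cS(\zeta_n)\to0$. Then $\limsup_n\cE(\nu'_n)\le\cE(\mu)$.
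\end{enumerate}
\end{lem}

The proof is in Section~\ref{sec:5.1}. By (ii), the feasible targets are the
probability densities with $\cS<\infty$. They form a complete metric space
$\mathcal X$ under the norm
\[
 \|f\|_*:=\inf\Bigl\{a>0:\int\frac{|f|}a\log\Bigl(e+\frac{|f|}a\Bigr)dx\le1\Bigr\}
 +\int|x|^2|f|\,dx .
\]
This norm dominates the $L^1$ norm. By dominated convergence, the compactly
supported targets are dense in $\mathcal X$.

\subsection{The expected $V$-statistic loss}

Given independent samples $X_i\sim\nu$, $Y_i\sim\mu$ and $Z_r\sim\rho/\Phi(0)$,
the biased estimator is
\[
 \hat V^2_{M,N}=\frac{\Phi(0)}M\sum_{r=1}^M
 \Bigl|\frac1N\sum_{i=1}^N
 \bigl(e^{\mathrm iZ_r\cdot X_i}-e^{\mathrm iZ_r\cdot Y_i}\bigr)\Bigr|^2 .
\]
Separating the diagonal terms and completing the square, we obtain for all
$M\ge1$ and $N\ge2$
\begin{equation}\label{eq:square}
\begin{aligned}
 \EE\hat V^2_{M,N}
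 &=\gamma_K(\nu,\mu)^2+\frac{2\Phi(0)-\|\nu\|_K^2-\|\mu\|_K^2}{N}\\
 &=\frac{\|N\mu-(N-1)\nu\|_K^2}{N(N-1)}+\text{a term independent of }\nu .
\end{aligned}
\end{equation}
The expected biased loss is
$\mathcal J^V_{\lambda,N}(u):=A(u)+\lambda\EE\hat V^2_{M,N}$, with
$\nu=\nu^u$. It does not depend on $M$.

\begin{defn}[Consistent schedule]
A \emph{schedule} is a sequence of reals $\lambda_n\ge2$ and integers
$N_n\ge2$, both tending to infinity. Controls $u_n$ are \emph{near-minimizers}
if
\[
 \varepsilon_n:=\mathcal J^V_{\lambda_n,N_n}(u_n)
 -\inf_{\mathcal A}\mathcal J^V_{\lambda_n,N_n}\longrightarrow0 .
\]
The schedule is \emph{consistent} at a feasible target $\mu$ if
$A(u_n)\to\cE(\mu)$ for every sequence of near-minimizers.
\end{defn}

Using a $V$-statistic for the running cost as well changes the expected loss
by $O(1/N)$, uniformly in $u$. The near-minimizers are therefore the same.

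\section{The displaced target}\label{sec:3}

\subsection{An obstacle problem}

\begin{lem}[Characterization]\label{lem:obst}
Let $\mu\in\cP(\RR^d)$ and $N\ge2$. The function
$\nu\mapsto\|N\mu-(N-1)\nu\|_K$ has a unique minimizer $\nu_N$ on
$\cP(\RR^d)$. A probability measure $\nu$ equals $\nu_N$ if and only if it is
concentrated on the maximum points of $\Phi*(N\mu-(N-1)\nu)$. Put
\begin{gather*}
 \eta_N=N\mu-(N-1)\nu_N,\qquad m_N=\|\eta_N\|_K^2,\\
 g_N=\Phi*\eta_N,\qquad \kappa_N=\max g_N,\qquad v_N=\kappa_N-g_N .
\end{gather*}
Then $v_N\ge0$, $v_N=0$ on $\operatorname{supp}\nu_N$, $|g_N|\le\Phi(0)$, and
\begin{equation}\label{eq:energy}
 0<\kappa_N=m_N+N\int v_N\,d\mu .
\end{equation}
Up to an additive constant,
$\mathcal J^V_{\lambda,N}(u)=A(u)+\cG(\nu^u)$, where
\begin{equation}\label{eq:G}
\begin{aligned}
 \cG(\nu)&:=\frac{\lambda}{N(N-1)}\bigl(\|N\mu-(N-1)\nu\|_K^2-m_N\bigr)\\
 &=\frac{2\lambda}N\int v_N\,d\nu
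 +\lambda\Bigl(1-\frac1N\Bigr)\gamma_K(\nu,\nu_N)^2 .
\end{aligned}
\end{equation}
\end{lem}

We call $\nu_N$ the \emph{displaced target}. It does not depend on the
dynamics.

\begin{ex}\label{ex:kernels}
The \emph{Gaussian kernel} is $\Phi(x)=e^{-\alpha|x|^2}$ with $\alpha>0$. For
an integer $s>d/2$, the \emph{Mat\'ern kernel of order $s$} has
$\rho(\xi)=(2\pi)^{-d}(1+|\xi|^2)^{-s}$. It is the fundamental solution of
$L:=(1-\Delta)^s$, and $\cH=H^s(\RR^d)$. Other amplitudes and length scales
reduce to this one by rescaling. For $d=s=1$ it is the Laplace kernel
$\frac12e^{-|x|}$. All these kernels satisfy (A). They are positive and
Lipschitz, and they obey $\Phi(x)\le Ce^{-|x|/2}$.
\end{ex}

\begin{lem}[Smoothing]\label{lem:smooth}
Let $K$ be as in Example~\ref{ex:kernels}, let $M_2(\mu)<\infty$, and let
$\lambda\ge2$. The following hold with $C$ independent of $\mu$.
\begin{enumerate}[label=\textup{(\roman*)}]
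\item $M_2(\nu_N)\le C(1+M_2(\mu))$, and $|x|^2$ is uniformly integrable with
respect to $\{\nu_N\}_{N\ge2}$.
\item If $0\le\zeta\le\nu_N$ and $t=\lambda^{-4}$, then
$\cG(\nu_N-\zeta+\zeta*\varphi_t)\le C/\lambda$.
\item $\inf_\nu\{\cE(\nu)+\cG(\nu)\}\le C(\log\lambda+M_2(\mu))$.
\end{enumerate}
\end{lem}

Both lemmas are proved in Section~\ref{sec:5.2}.

\subsection{Gaussian kernel}

We consider targets with the following property.
\begin{enumerate}
\item[(B)] Either $\mu$ has compact support, or $\mu$ has a density such that
$|\log(\mu/\sn_{\tau_0})|\le C(1+|x|)$ for some $\tau_0>0$.
\end{enumerate}
The second alternative holds for $\mu=\pi*\sn_{\tau_0}$ whenever
$\pi\in\cP(\RR^d)$ has compact support.

By \eqref{eq:energy}, the mean of $v_N$ under $\mu$ is $O(1/N)$. The next
result gives a lower bound with the same exponent outside a small set.

\begin{prop}[Nondegeneracy]\label{prop:gauss}
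Let $K$ be Gaussian and let $\mu\in\cP(\RR^d)$ satisfy $(B)$. For every
$\epsilon>0$ and $R_0>0$,
\[
 \bigl|\{x\in B_{R_0}:v_N(x)\le N^{-1-\epsilon}\}\bigr|\longrightarrow0,
 \qquad N\to\infty .
\]
\end{prop}

The proof is in Section~\ref{sec:5.3}.

\subsection{Mat\'ern kernels}

For Mat\'ern kernels the bias leaves most of the target in place.

\begin{prop}[Displaced mass]\label{prop:tv}
Let $K$ be Mat\'ern of integer order $s>d/2$, and let $\mu$ be feasible.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\TV(\nu_N,\mu)=o(1/\log N)$.
\item If $d=s=1$, then $\nu_N\le\frac N{N-1}\mu$.
\end{enumerate}
\end{prop}

For $s\ge2$, however, a mass of order $1/\log N$ can collapse onto a sphere.

\begin{prop}[Collapse onto a sphere]\label{prop:sphere}
Let $K$ be Mat\'ern of integer order $s\ge2$, $s>d/2$, and let
$\bar\mu\in\mathcal X$ have compact support. There are a sphere $S$ and
constants $C,N_0$ with the following property. For all $N\ge N_0$ and
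$\beta\in(0,1)$ there is $\mu\in\mathcal X$ with
\[
 \|\mu-\bar\mu\|_*\le C(\beta\log N+1/N)
\]
whose displaced target satisfies $\nu_N(S)=\beta$.
\end{prop}

These two propositions are proved in Sections~\ref{sec:5.4}
and~\ref{sec:5.5}.

\section{Convergence thresholds}\label{sec:4}

The three theorems of this section are proved in Section~\ref{sec:5.6}.

\begin{thm}[General kernels]\label{thm:all}
Suppose $(A)$ holds and $\mu$ is feasible. For every schedule, near-minimizers
satisfy
\begin{equation}\label{eq:mmd}
 \gamma_K(\nu^{u_n},\mu)=O\bigl(N_n^{-1}+\lambda_n^{-1/2}\bigr).
\end{equation}
If $\lambda_n=O(N_n^2)$, the schedule is consistent at $\mu$.
\end{thm}

\begin{thm}[Lower bound for the Gaussian kernel]\label{thm:gauss}
Let $K$ be Gaussian and let $\mu$ be a feasible target satisfying $(B)$.
Suppose that a schedule has $\lambda_n\ge N_n^{2+\epsilon}$ for some
$\epsilon>0$ and all large $n$. Then every sequence of near-minimizers
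satisfies
\[
 A(u_n)\longrightarrow\infty,\qquad \TV(\nu^{u_n},\mu)\longrightarrow1 .
\]
\end{thm}

Together, these theorems decide all power-law schedules.

\begin{cor}
Let $K$ and $\mu$ be as in Theorem~\ref{thm:gauss}, and let $a>0$. A schedule
with $\lambda_n\asymp N_n^a$ is consistent at $\mu$ if and only if $a\le2$.
\end{cor}

\begin{thm}[Exact threshold for Mat\'ern kernels]\label{thm:matern}
Let $K$ be Mat\'ern of integer order $s>d/2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d=s=1$, every schedule is consistent at every feasible target.
\item If $s\ge2$, a schedule is consistent at every feasible target if and
only if
\begin{equation}\label{eq:poly}
 \sup_n\frac{\log\lambda_n}{\log N_n}<\infty .
\end{equation}
If \eqref{eq:poly} fails, there is a dense $G_\delta$ set of targets in
$\mathcal X$ for which every sequence of near-minimizers has
$\limsup_nA(u_n)=\infty$.
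\end{enumerate}
\end{thm}

\begin{rem}
By \eqref{eq:mmd}, the terminal MMD tends to zero in all of these failures, so
a small held-out MMD does not rule them out. Every comparison of the two
estimators in \cite[Section~5.1.4]{Nak2} has $\lambda/N^2<8$. The agreement
found there is in line with Theorem~\ref{thm:all}, although an asymptotic
statement does not predict a particular run.
\end{rem}

\section{Proofs}\label{sec:5}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{sec:5.1}

(i) The sublevel sets of $H(\cdot\,|\,P)$ are weakly compact, and the running
cost is bounded and weakly continuous. Hence \eqref{eq:ent} is lower
semicontinuous. The inequality is data processing.

(ii) The state equation gives $M_2(\nu)\le C(1+\cE(\nu))$. Since $P_T$ has a
bounded density, (i) gives $\int\nu\log\nu\le C(1+\cE(\nu))$. The first bound
follows, because $\nu\log(1/\nu)\le|x|^2\nu+e^{-|x|^2}$.

For the second, let $p(x,y)$ be the transition density of $P$ from time $0$ to
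time $T$. Given nonnegative measures $\zeta^0\le\mu_0$ and $\zeta$ of equal
mass $\delta\in(0,1]$, with $\cS(\zeta)<\infty$, put
\[
 q_2=\frac{d\zeta^0}{d\mu_0}(X_0)\,\frac{\zeta(X_T)}{\delta\,p(X_0,X_T)} .
\]
The measure $q_2P$ has endpoint marginals $\zeta^0$ and $\zeta$. Since
$-\log p(x,y)\le C(1+|x|^2+|y|^2)$,
\begin{equation}\label{eq:bridge}
 \int q_2\log q_2\,dP
 \le\delta\log\frac1\delta+C\bigl(\delta+M_2(\zeta^0)+\cS(\zeta)\bigr).
\end{equation}
Taking $\delta=1$ and using \eqref{eq:ent} proves the second bound.

(iii) Let $Q=qP$ have finite entropy and endpoint marginals $\mu_0$ and $\mu$.
Put $\delta=\zeta_n(\RR^d)$, which we may assume positive, and
$q_1=f_n(X_T)q$ with $f_n=d\mu'_n/d\mu$. Define $q_2$ as above from
$\zeta^0=\mu_0-(q_1P)_0$ and $\zeta=\zeta_n$. The law $Q^n=(q_1+q_2)P$ has
endpoint marginals $\mu_0$ and $\nu_n'$. It satisfies $\TV(Q^n,Q)\le\delta$,
so its running cost tends to that of $Q$. By convexity,
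\[
 H(Q^n\,|\,P)\le\int q_1\log\frac{q_1}{1-\delta}\,dP
 +\int q_2\log\frac{q_2}{\delta}\,dP .
\]
The first term is at most $\int f_n(X_T)\log q\,dQ+o(1)$, which tends to
$H(Q\,|\,P)$ by dominated convergence. The second is at most $o(1)$ by
\eqref{eq:bridge}, because $\zeta^0\le\mu_0$ has vanishing mass. Taking the
infimum over $Q$ proves the claim.\qed

\subsection{Proofs of Lemmas~\ref{lem:obst} and~\ref{lem:smooth}}\label{sec:5.2}

\emph{Lemma~\ref{lem:obst}.}
Under (A), the functions in $\cH$ vanish at infinity. Hence
$\nu\mapsto\|N\mu-(N-1)\nu\|_K$ is vaguely lower semicontinuous on
subprobability measures, and it has a minimizer $\nu$ among them. Let
$g=\Phi*(N\mu-(N-1)\nu)$. Then $\int g\,dx\ge\int\Phi\,dx>0$, so $g$ has a
positive maximum. If $\nu$ had mass less than one, adding a small atom at a
maximum point would lower the norm. Thus $\nu\in\cP(\RR^d)$. Varying $\nu$
towards $\delta_x$ gives $g(x)\le\int g\,d\nu$ for every $x$, so $\nu$ is
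concentrated on the maximum points of $g$.

For any $\nu$ with this concentration property and any $\nu'\in\cP(\RR^d)$,
expanding the square gives
\[
 \|N\mu-(N-1)\nu'\|_K^2-\|N\mu-(N-1)\nu\|_K^2
 =2(N-1)\int(\max g-g)\,d\nu'+(N-1)^2\gamma_K(\nu',\nu)^2 .
\]
This proves the characterization, the uniqueness and \eqref{eq:G}. The formula
for $\mathcal J^V_{\lambda,N}$ follows from \eqref{eq:square}. Comparison with
$\nu'=\mu$ gives $m_N\le\Phi(0)$, whence $|g_N|\le\Phi(0)$. Finally,
$m_N=\int g_N\,d\eta_N=\kappa_N-N\int v_N\,d\mu$.\qed

\medskip\noindent
\emph{Lemma~\ref{lem:smooth}.}
(i) On $\operatorname{supp}\nu_N$ we have $g_N>0$, and so
$\Phi*\nu_N\le2\Phi*\mu$ there. For each unit lattice cube $I$ it follows that
\[
 \nu_N(I)\le C\int e^{-\operatorname{dist}(y,I)/2}\mu(dy)=:w_I .
\]
The numbers $w_I$ do not depend on $N$, and
$\sum_Iw_I\sup_I|x|^2\le C(1+M_2(\mu))$.

(ii) Let $\nu'$ be the smoothed measure. Since $\Phi$ is Lipschitz,
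$\|\delta_x-\delta_y\|_K\le C|x-y|^{1/2}$. Hence
$\gamma_K(\nu',\nu_N)\le C\sqrt t$ and
$\int v_N\,d\nu'=\langle\eta_N,\nu_N-\nu'\rangle_K\le C\sqrt t$. Now use
\eqref{eq:G}.

(iii) Take $\nu=\nu_N*\varphi_t$, whose density is at most $Ct^{-d}$, and
apply (i), (ii) and Lemma~\ref{lem:cost}(ii).\qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{sec:5.3}

After rescaling space, $\Phi(x)=e^{-|x|^2/2}$ and $\rho=\sn_1$. We drop the
index $N$ from $\eta,m,g,\kappa,v$ and write $\Lambda=\log N$. Note that
$m\le\kappa\le1$ and $0\le v\le2$. We may assume $\epsilon<1$.

Suppose that the set in the statement has measure at least $b$ along a
subsequence. We work with large $N$ in that subsequence and derive
incompatible bounds on $\kappa$.

\medskip\noindent
\emph{Step 1: a lower bound on $\kappa$.}
Let $f=(2\pi)^{-d/2}\Phi*1_{B_{R'}}$ with $R'=C\sqrt\Lambda$. Then
$0\le f\le1$ and $\|f\|_\cH^2\le|B_{R'}|$. Under (B), $\mu$ has sub-Gaussian
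tails, so $\int(1-f)\,d\mu\le1/(2N)$ if $C$ is large. Since $\eta\le N\mu$ has
total mass one, $\int f\,d\eta\ge1-N\int(1-f)\,d\mu\ge\frac12$. Therefore
\begin{equation}\label{eq:kappa}
 \kappa\ge m\ge b\Lambda^{-d/2}.
\end{equation}

\noindent
\emph{Step 2: propagation of smallness.}
Let $\tilde\eta$ be the characteristic function of $\eta$, so that
$g(x)=\int e^{-\mathrm i\xi\cdot x}\tilde\eta\,\rho\,d\xi$ and
$m=\int|\tilde\eta|^2\rho\,d\xi$. By the Cauchy--Schwarz inequality, $v$
extends to an entire function on $\mathbb C^d$ with $|v(z)|\le2e^{|z|^2}$.

Fix $R\ge R_0$. Let $J=\lceil7\Lambda/\log\Lambda\rceil$, and let $p_J$ be the
Taylor polynomial of $v$ at $0$ of degree $J-1$. Cauchy's estimate along
complex lines gives
\[
 |v(z)-p_J(z)|\le2e^J\sum_{j\ge J}\Bigl(\frac{R+1}{\sqrt J}\Bigr)^j\le N^{-3},
 \qquad |z|\le R+1 .
\]
The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
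\[
 \sup_V|p|\le(4d|V|/|E|)^J\sup_E|p|
\]
for a real polynomial $p$ of degree at most $J$ and a measurable subset $E$ of
a convex body $V\subset\RR^d$. It yields
$\sup_{B_R}|p_J|\le C^JN^{-1-\epsilon}$, where $C^J=N^{o(1)}$. Markov's
inequality gives $\sup_{B_R}|\Delta p_J|\le CJ^4\sup_{B_R}|p_J|$, and Cauchy's
estimate bounds $\Delta(v-p_J)$. Hence, for every fixed $R$,
\begin{equation}\label{eq:flat}
 \sup_{B_R}\,(v+|\Delta v|)\le N^{-1-\epsilon+o(1)} .
\end{equation}

\noindent
\emph{Step 3: compactly supported targets.}
The points of $\operatorname{supp}\nu_N$ minimize $v$, so $\Delta v\ge0$ there.
By \eqref{eq:flat},
\[
 \sup_{\RR^d}|\nabla g|^2\le\int|\xi|^2|\tilde\eta|^2\rho\,d\xi
 =\int\Delta v\,d\eta\le N\int\Delta v\,d\mu\le N^{-\epsilon+o(1)} .
\]
Outside a ball of radius $C\sqrt\Lambda$ we have $g\le N\Phi*\mu\le1/N$. Thus
$\kappa\le N^{-\epsilon/2+o(1)}$, which contradicts \eqref{eq:kappa}.

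\medskip
From now on assume the second alternative in (B), and write
$\sn=\sn_{\tau_0}$. The tails of $\mu$ are not controlled by \eqref{eq:flat},
so a different argument is needed. We show that $\eta$ acts almost like a
multiple of Lebesgue measure on a large space of test functions, and that this
is incompatible with $\eta\le N\mu$.

\medskip\noindent
\emph{Step 4: an orthogonal system.}
Splitting integrals at $|x|=C\sqrt\Lambda$ shows that, for bounded $f\ge0$,
\begin{equation}\label{eq:compare}
 \int f\,d\mu\le e^{C\sqrt\Lambda}\int f\,\sn\,dx+N^{-2}\|f\|_\infty ,
\end{equation}
and likewise with $\mu$ and $\sn$ exchanged. In particular, \eqref{eq:energy}
gives $\int v\,\sn\,dx\le e^{C\sqrt\Lambda}/N$.

Define $r\in(0,1)$ by $\tau_0=2r/(1-r)^2$. For complex $|z|<r$ put
\[
 \tau(z)=\frac{r+z}{(1-r)(1-z)},\qquad
 k_z(x)=\Bigl(\frac{1-r}{2\pi(r+z)}\Bigr)^{d/2}e^{-|x|^2/(2\tau(z))}
 =\sum_{j\ge0}z^je_j(x).
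\]
For real $z$ we have $k_z=(1-z)^{-d/2}\sn_{\tau(z)}$, so the $e_j$ are real.
Moreover,
\begin{equation}\label{eq:retau}
 \operatorname{Re}\frac1{\tau(z)}
 =(1-r)\Bigl(\operatorname{Re}\frac{1+r}{r+z}-1\Bigr)>\frac1{\tau_0}.
\end{equation}
Together with Cauchy's estimate on $|z|=r(1-\frac1{j+2})$, this gives
\begin{equation}\label{eq:ej}
 |k_z|\le C|r+z|^{-d/2}\sn,\qquad |e_j|\le C(j+1)^{d/2}r^{-j}\sn .
\end{equation}
Put $a=(1-r)/2$. Gaussian integration gives, for real $z$ and $z'$,
\[
 \langle k_z,k_{z'}\rangle_K=\Bigl(\frac{1-r}{(1+r)(1-zz')}\Bigr)^{d/2},\qquad
 \Phi*k_z=\Bigl(\frac{1-r}{1+rz}\Bigr)^{d/2}
 \exp\Bigl(-a|x|^2\frac{1-z}{1+rz}\Bigr).
\]
Write $(1-z)^{-d/2}=\sum_j\omega_jz^j$, so that $\omega_j\asymp(j+1)^{d/2-1}$.
Comparing coefficients, we find
\begin{equation}\label{eq:orth}
 \int e_j\,dx=\omega_j,\qquad
 \langle e_j,e_l\rangle_K=\Bigl(\frac{1-r}{1+r}\Bigr)^{d/2}\omega_j\delta_{jl}.
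\end{equation}
We also see that $\Phi*e_j$ is $e^{-a|x|^2}$ times a polynomial of exact
degree $j$ in $|x|^2$.

\medskip\noindent
\emph{Step 5: the coefficients of $v$.}
Put $F_j=\int v\,e_j\,dx$ and $\ell_0=\lceil\Lambda/\log(1/r)\rceil$, so that
$r^{\ell_0}\asymp1/N$. Let $\ell$ be the least even integer with
$\ell\ge\ell_0+\Lambda^{2/3}$. We claim that
\begin{equation}\label{eq:Fj}
 |F_j|\le e^{-\Lambda^{2/3}},\qquad 0\le j\le\ell .
\end{equation}

By \eqref{eq:orth},
$|F_j|=|\kappa\omega_j-\langle\eta,e_j\rangle_K|\le C(j+1)^{d/2}$. Thus
$F(z)=\sum_jF_jz^j$ is holomorphic in the unit disc, and $|F|\le\Lambda^C$ on
$|z|=1-1/\Lambda$. For $|z|<r$ we have $F(z)=\int v\,k_z\,dx$. Hence, by
\eqref{eq:ej}, $|F|\le e^{C\sqrt\Lambda}/N$ on $|z|\le r_1:=r(1-1/\Lambda)$.
The maximum principle for $h(z)=F(z)z^{-\ell_0}$ now gives
\begin{equation}\label{eq:h}
 |h|\le e^{C\sqrt\Lambda}\quad\text{on }
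 \Omega=\{r_1\le|z|\le1-1/\Lambda\}.
\end{equation}
Consequently, for some constant $C_1$ and all $0<\delta<(1-r)/2$,
\[
 N|F(z)|\le\exp\bigl(C\sqrt\Lambda+C_1\delta\Lambda\bigr),\qquad
 |z|\le r+\delta .
\]

Let $z_0=-r+2/\Lambda$. For $|z-z_0|\le1/\Lambda$, formula \eqref{eq:retau}
gives $|k_z(x)|\le\Lambda^Ce^{-b\Lambda|x|^2}$. Applying \eqref{eq:flat} with
a large fixed $R$, we get $N|F|\le e^{-\epsilon\Lambda/2}$ on this disc. Take
$\delta=\epsilon/(8C_1\log\Lambda)$. Hadamard's three-circles theorem, with
centre $z_0$ and radii $1/\Lambda<\delta/e<\delta$, gives
\[
 \log(N|F(z)|)\le-\frac{\epsilon\Lambda}{2\log(\delta\Lambda)}
 +C\sqrt\Lambda+C_1\delta\Lambda\le-\frac{\epsilon\Lambda}{4\log\Lambda},
 \qquad |z-z_0|\le\delta/e .
\]
This disc contains an arc of $\{|z|=r_1\}$ of length at least $b/\log\Lambda$,
and $|h|\le CN|F|$ on that arc. By rotation invariance and Harnack's
inequality, the arc has harmonic measure at least $b/\log\Lambda$ in $\Omega$,
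seen from any point of $\{|z|=\sqrt r\}$. Since $\log|h|$ is subharmonic,
\eqref{eq:h} improves to $|h|\le\exp(-b\Lambda/\log^2\Lambda)$ on that circle.
Cauchy's estimate gives
$|F_j|\le r^{(\ell_0-j)/2}\exp(-b\Lambda/\log^2\Lambda)$, which implies
\eqref{eq:Fj}.

\medskip\noindent
\emph{Step 6: a nonnegative test function.}
Let $k=\ell/2$, and let $\mathsf L_k$ be the Laguerre polynomial of degree $k$
and parameter $d/2-1$. With $d\varpi=t^{d/2-1}dt/\Gamma(d/2)$ on $(0,\infty)$,
it satisfies the classical identities
\[
 \int e^{-t}\mathsf L_k^2\,d\varpi=\omega_k,\qquad
 \int e^{-pt}\mathsf L_k\,d\varpi=\omega_kp^{-d/2}(1-1/p)^k\quad(p>0).
\]
Put $\varrho=2r/(1+r)$ and $p=\varrho/2+1/k$, so that $1/p-1=1/r+O(1/k)$. By
the Cauchy--Schwarz inequality,
\[
 \int e^{-\varrho t}\mathsf L_k^2\,d\varpi
 \ge\frac{\bigl(\int e^{-pt}\mathsf L_k\,d\varpi\bigr)^2}
 {\int e^{-2t/k}\,d\varpi}\ge\Lambda^{-C}r^{-\ell}.
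\]
Let $f\ge0$ be the multiple of $e^{-a|x|^2}\mathsf L_k(a|x|^2/\varrho)^2$ with
$\int f\,dx=1$. Since $a/\varrho=a+1/(2\tau_0)$, the substitution
$t=a|x|^2/\varrho$ yields $\int f\,\sn\,dx\le\Lambda^Cr^\ell$.

By Step 4, $f=\Phi*\zeta$ for some $\zeta=\sum_{j\le\ell}f_je_j$, and then
$\int\zeta\,dx=(2\pi)^{-d/2}$. We have $f_j\|e_j\|_K^2=\int f\,e_j\,dx$, so
\eqref{eq:ej} and \eqref{eq:orth} give $|f_j|\le\Lambda^C$. It follows that
$\|f\|_\infty\le\|\zeta\|_K\le\Lambda^C$. Using $\eta\le N\mu$ and
\eqref{eq:compare}, we obtain
\[
 (2\pi)^{-d/2}\kappa-\sum_{j\le\ell}f_jF_j=\int g\,\zeta\,dx
 =\int f\,d\eta\le N\int f\,d\mu\le e^{-b\Lambda^{2/3}} .
\]
With \eqref{eq:Fj} this gives $\kappa\le e^{-b\Lambda^{2/3}}$, which
contradicts \eqref{eq:kappa}.\qed

\subsection{Proof of Proposition~\ref{prop:tv}}\label{sec:5.4}

Write $v=v_N$ and $C_0=\max\{1,2\Phi(0)\}$. Then $v\in H^s_{\rm loc}$,
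$0\le v\le C_0$, and
\begin{equation}\label{eq:pde}
 Lv=\kappa_N-N\mu+(N-1)\nu_N,\qquad v=0\ \text{ on }\operatorname{supp}\nu_N .
\end{equation}
By the reproducing property, this equation may be tested against compactly
supported functions in $H^s$.

\medskip\noindent
(i) \emph{Step 1: a local energy estimate.}
Fix $x\in\RR^d$ and $r\in(0,1]$. Put $w(y)=r^{-2s}v(x+ry)$ and
$a=\sup_{B_1}w$. We claim that
\begin{equation}\label{eq:cacc}
 \|w\|_{H^s(B_{1/2})}^2+N\int_{B_{1/2}}w(y)\,\mu(x+ry)\,dy\le C(a^2+a).
\end{equation}
Take $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$.
Test the rescaled equation against $\chi^{2s}w$. The term with $\nu_N$
vanishes, and we obtain
\[
 \sum_{j=0}^s\binom sjr^{2(s-j)}\int\nabla^jw\cdot\nabla^j(\chi^{2s}w)\,dy
 +N\int\chi^{2s}w\,\mu(x+ry)\,dy\le Ca .
\]
Let $\Theta_j=\int_{B_1}\chi^{2j}|\nabla^jw|^2dy$. By the Leibniz rule, the sum
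is at least $\Theta_s-C\sum_{j<s}(\sqrt{\Theta_s\Theta_j}+\Theta_j)$. For
$1\le j<s$, integration by parts gives
$\Theta_j\le C\sqrt{\Theta_{j-1}}(\sqrt{\Theta_j}+\sqrt{\Theta_{j+1}})$. By
Young's inequality and induction, $\Theta_j\le\delta\Theta_s+C_\delta\Theta_0$
for all $j<s$ and $\delta>0$. Since $\Theta_0\le Ca^2$, the claim follows.

\medskip\noindent
\emph{Step 2: slow decay of $v$ forces holes in $\mu$.}
Put
\[
 q=4^{2s},\qquad a_k(x)=q^k\sup_{x+B_{4^{-k}}}v\quad(k\ge0).
\]
Then $a_0\le C_0$ and $a_{k+1}\le qa_k$. Suppose that
\begin{equation}\label{eq:slow}
 1\le a_k(x)\le\sqrt N,\qquad a_{k+1}(x)\ge a_k(x).
\end{equation}
Apply Step 1 with $r=4^{-k}$, so that $a=a_k(x)$ and
$\sup_{B_{1/4}}w\ge a/q$. Since $s-d/2\ge1/2$, Sobolev embedding and
\eqref{eq:cacc} bound the $C^{0,1/4}(B_{1/2})$ norm of $w$ by $Ca$. Hence
$w\ge a/(2q)$ on a ball of fixed radius inside $B_{1/2}$. By \eqref{eq:cacc}
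again, the integral of $\mu(x+r\,\cdot)$ over this ball is at most
$Ca/N\le CN^{-1/2}$. So $x+B_r$ contains a dyadic cube $I$, with side in
$[br,r]$, such that
\begin{equation}\label{eq:light}
 \mu(I)\le C_2N^{-1/2}|I| ,
\end{equation}
where $C_2$ is a fixed constant.

Call $x$ \emph{regular} if $\sup_ka_k(x)\le\sqrt N$. Suppose that $x$ is not
regular. For each $i\ge1$ with $C_0q^i\le\sqrt N$, let $k+1$ be the first index
with $a_{k+1}(x)>C_0q^i$. Then $a_k(x)\in(C_0q^{i-1},C_0q^i]$, and
\eqref{eq:slow} holds. Thus, for large $N$, \eqref{eq:slow} holds for at least
$b\log N$ distinct indices $k$.

\medskip\noindent
\emph{Step 3: the nonregular points carry little mass.}
Let $R=\lceil\log N\rceil$, $D=[-R,R)^d$ and $D'=[-R-1,R+1)^d$. Let $O$ be the
union of all dyadic cubes of side at most one that satisfy \eqref{eq:light}.
The maximal such cubes are disjoint, so $\mu(O\cap D)\le C_2N^{-1/2}|D|$.

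Let $E$ be the set of nonregular points in $D\setminus O$. We may assume
$|E|>0$. Put $\delta(y)=\operatorname{dist}(y,E)$ and
\[
 \mathfrak I(x)=\int_{D'}\frac{\delta(y)}{(\delta(y)+|x-y|)^{d+1}}\,dy .
\]
Let $x\in E$. Each index $k$ satisfying \eqref{eq:slow} supplies a cube
disjoint from $E$. On the concentric cube of half the side we have
$b4^{-k}\le\delta(y)\le|x-y|\le4^{-k}$. These smaller cubes therefore have
bounded overlap, and each contributes at least $b$ to $\mathfrak I(x)$. Hence
$\mathfrak I\ge b\log N$ on $E$.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator. For fixed
$\delta>0$, the function $\delta(\delta+|\cdot|)^{-d-1}$ is radially
decreasing, and its integral does not depend on $\delta$. Fubini's theorem
therefore gives
\[
 b|E|\log N\le\int_E\mathfrak I\,dx\le C\int_{D'}\mathcal M1_E\,dy
 \le C|E|\Bigl(1+\log\frac{|D'|}{|E|}\Bigr).
\]
The last step uses $\mathcal M1_E\le1$ and the weak $(1,1)$ inequality. It
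follows that $|E|\le N^{-2b_0}$ for some $b_0>0$ and all large $N$. Since
$\cS(\mu)<\infty$,
\[
 \mu(E)\le N^{-b_0}+\frac1{b_0\log N}\int_{\{\mu>N^{b_0}\}}\mu\log\mu\,dx
 =o(1/\log N).
\]

\noindent
\emph{Step 4: the regular points keep their mass.}
If $x$ is regular and $r=4^{-k}$, then
$|(Lv)*\varphi_r(x)|=|v*(L\varphi_r)(x)|\le C\sqrt N$. Let $k\to\infty$ and
apply the differentiation theorem for measures to \eqref{eq:pde}. The
absolutely continuous part of $\nu_N$ then satisfies
$\nu_N^{\rm ac}(x)\ge\mu(x)-CN^{-1/2}$ at almost every regular $x$. Therefore
\[
 \TV(\nu_N,\mu)=\int(\mu-\nu_N^{\rm ac})_+\,dx
 \le\mu(D^c)+\mu(O\cap D)+\mu(E)+CN^{-1/2}|D| .
\]
As $\mu(D^c)\le M_2(\mu)/R^2$, every term is $o(1/\log N)$.

\medskip\noindent
(ii) Here $Lv=v-v''$. Test \eqref{eq:pde} against $\psi\,(1-v/t)_+$, where
$t>0$ and $0\le\psi\in C_c^\infty(\RR)$. This function equals $\psi$ on
$\operatorname{supp}\nu_N$. We discard the nonpositive terms
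$-\kappa_N\int\psi(1-v/t)_+$ and $-t^{-1}\int_{\{v<t\}}\psi\,(v')^2$, and get
\[
 (N-1)\int\psi\,d\nu_N\le N\int\psi\,d\mu+t\int\psi\,dx
 +\int v'\psi'\,(1-v/t)_+\,dx .
\]
Since $v'=0$ almost everywhere on $\{v=0\}$, the last two terms vanish as
$t\downarrow0$.\qed

\subsection{Proof of Proposition~\ref{prop:sphere}}\label{sec:5.5}

We choose the potential first and read off the target from it. Let
$G:\RR^d\to(0,1]$ be smooth and radial, with
\[
 G(x)=
 \begin{cases}
 1,&|x|\le1,\\
 1-(|x|-3)^2,&\bigl||x|-3\bigr|\le\frac12,\\
 e^{-|x|},&|x|\ge5 .
 \end{cases}
\]
Each derivative of $G$ is bounded by a constant multiple of $G$. We can
therefore fix $R$ so large that $\operatorname{supp}\bar\mu\subset B_R$ and
$g^0=G(\cdot/R)$ satisfies $g^0/2\le Lg^0\le2g^0$. Let $S=\partial B_{3R}$,
let $\varsigma$ be the uniform law on $S$, and put
$S_t=\{x:\bigl||x|-3R\bigr|\le t\}$.

The function $U=\Phi*\varsigma$ is radial, and $LU=\varsigma$. Away from the
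origin, its profile solves a nondegenerate linear ordinary differential
equation of order $2s$ with smooth coefficients and a Dirac source at $3R$.
Hence $U$ is smooth off $S$ and of class $C^{2s-2,1}\subset C^{2,1}$ near $S$.
This is where we use $s\ge2$.

Put $w=N^{-2}$ and $\psi=U*\varphi_w-U$. This radial function is $O(w)$ in
$C^2(S_{R/2})$ and in $C^{2s}(S_{R/2}\setminus S_{R/8})$. Fix a smooth radial
cutoff $\chi$ that is supported in $S_{R/2}$ and equals one on $S_{R/4}$.
Identifying $\psi$ with its profile, set
\[
 \phi=\chi\cdot\bigl(\psi-\psi(3R)-\psi'(3R)(|x|-3R)\bigr).
\]
Then
\[
 |\phi|\le Cw(|x|-3R)^21_{S_{R/2}},\qquad
 L\phi=\varsigma*\varphi_w-\varsigma+\mathsf e,\qquad
 |\mathsf e|\le Cw1_{S_{R/2}} .
\]

Let $g=\kappa g^0+(N-1)\beta\phi$, with $\kappa$ chosen so that
$\int g\,dx=1$. Since $(N-1)\beta w\le1/N$, we have
$\kappa=(\int g^0dx)^{-1}+O(1/N)$. On $S_{R/2}$ we have
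$1-g^0=(|x|-3R)^2/R^2$. So for large $N$, $g\le\kappa$ everywhere, with
equality on $B_R\cup S$. Define $\nu=(1-\beta)\bar\mu+\beta\varsigma$ and
\[
 \mu:=\frac{Lg+(N-1)\nu}N
 =\frac{\kappa Lg^0+(N-1)\beta\mathsf e}N
 +\frac{N-1}N\bigl((1-\beta)\bar\mu+\beta\,\varsigma*\varphi_w\bigr).
\]
For large $N$, the first term on the right lies between $0$ and $Cg^0/N$. The
measure $Lg$ has total mass $\int g\,dx=1$, so $\mu$ is a probability density.
The density $\varsigma*\varphi_w$ is bounded by $Cw^{-d}$ and supported in a
fixed ball, whence $\|\varsigma*\varphi_w\|_*\le C\log N$. This proves the
bound on $\|\mu-\bar\mu\|_*$.

Finally, $\Phi*(N\mu-(N-1)\nu)=g$, and $\nu$ is concentrated on the maximum
points of $g$. By Lemma~\ref{lem:obst}, $\nu=\nu_N$.\qed

\subsection{Proofs of Theorems~\ref{thm:all}, \ref{thm:gauss}
and~\ref{thm:matern}}\label{sec:5.6}

We write $(\lambda,N)=(\lambda_n,N_n)$. By Lemma~\ref{lem:obst},
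near-minimizers satisfy
\begin{equation}\label{eq:comp}
 A(u_n)+\cG(\nu^{u_n})\le\cE(\nu')+\cG(\nu')+\varepsilon_n,
 \qquad \nu'\in\cP(\RR^d).
\end{equation}

\noindent
\emph{Theorem~\ref{thm:all}.}
The choice $\nu'=\mu$ gives
\[
 \|\mu-(N-1)(\nu^{u_n}-\mu)\|_K^2
 \le\Phi(0)+\frac{N^2}\lambda\bigl(\cE(\mu)+\varepsilon_n\bigr),
\]
and \eqref{eq:mmd} follows. By Lemma~\ref{lem:cost}(i),
$\liminf_nA(u_n)\ge\cE(\mu)$ for every schedule. To prove consistency it thus
suffices, here and below, to bound the upper limit.

Let $m_*=\inf_{N\ge2}m_N$ and $\delta>0$. Bounded densities with compact
support are weakly dense in $\cP(\RR^d)$. So there are an integer $N_*\ge2$ and
such a density $\tilde\nu$ with
$\|N_*\mu-(N_*-1)\tilde\nu\|_K^2\le m_*+\delta$. For $N\ge N_*$ put
\[
 \nu'_n=\frac{(N-N_*)\mu+(N_*-1)\tilde\nu}{N-1}.
\]
Then $N\mu-(N-1)\nu_n'=N_*\mu-(N_*-1)\tilde\nu$, so
$\cG(\nu_n')\le2\delta\lambda/N^2$. Lemma~\ref{lem:cost}(iii) gives
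$\limsup_n\cE(\nu'_n)\le\cE(\mu)$. Since $\cG\ge0$, \eqref{eq:comp} yields
\[
 \limsup_nA(u_n)\le\cE(\mu)+2\delta\sup_n\lambda_n/N_n^2 .
\]
Now let $\delta\downarrow0$.\qed

\medskip\noindent
\emph{Theorem~\ref{thm:gauss}.}
By \eqref{eq:G}, \eqref{eq:comp} and Lemma~\ref{lem:smooth}(iii),
\[
 \int v_N\,d\nu^{u_n}\le\frac{CN\log\lambda}{\lambda}
 \le CN^{-1-\epsilon}\log N .
\]
Hence $E_n=\{v_N\le N^{-1-\epsilon/2}\}$ satisfies $\nu^{u_n}(E_n)\to1$. Both
$\mu$ and $P_T$ have densities, so Proposition~\ref{prop:gauss} gives
$\mu(E_n)\to0$ and $P_T(E_n)\to0$. The first limit shows that
$\TV(\nu^{u_n},\mu)\to1$. The second, with Lemma~\ref{lem:cost}(i) and data
processing, shows that
\[
 A(u_n)\ge\sigma^2\Bigl(\nu^{u_n}(E_n)\log\frac1{P_T(E_n)}-\log2\Bigr)
 \longrightarrow\infty .
\]
This completes the proof.\qed

\medskip\noindent
\emph{Theorem~\ref{thm:matern}.}
Write $\nu_N=\nu_N\wedge\mu+\zeta_N$. The measure $\zeta_N$ has mass
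$\TV(\nu_N,\mu)$.

(i) By Proposition~\ref{prop:tv}(ii), $\zeta_N\le\mu/(N-1)$, so
$\cS(\zeta_N)\to0$. Take $\nu'=\nu_N$ in \eqref{eq:comp}, and use
$\cG(\nu_N)=0$ and Lemma~\ref{lem:cost}(iii).

(ii) \emph{Sufficiency.} Assume \eqref{eq:poly}. Take
$\nu'=\nu_N\wedge\mu+\zeta_N*\varphi_t$ with $t=\lambda^{-4}$. Then
$\cG(\nu')\to0$ by Lemma~\ref{lem:smooth}(ii). By
Proposition~\ref{prop:tv}(i) and Lemma~\ref{lem:smooth}(i),
\[
 \cS(\zeta_N*\varphi_t)\le C\,\TV(\nu_N,\mu)\log\lambda+2M_2(\zeta_N)
 \longrightarrow0 .
\]
Lemma~\ref{lem:cost}(iii) and \eqref{eq:comp} give consistency.

\emph{Necessity.} Suppose that \eqref{eq:poly} fails. For integers $n,j\ge1$,
let $\mathcal U_{n,j}$ be the set of targets $\mu\in\mathcal X$ for which, at
stage $n$,
\[
 \inf_{\nu:\,\cE(\nu)\le j}\{\cE(\nu)+\cG(\nu)\}
 >1+\inf_\nu\{\cE(\nu)+\cG(\nu)\}.
\]
For fixed $n$, $\cG(\nu)$ is Lipschitz in $\mu\in L^1$, uniformly in $\nu$.
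Hence $\mathcal U_{n,j}$ is open. If $\mu\in\mathcal U_{n,j}$ and
$\varepsilon_n\le1$, then $A(u_n)>j$. By Baire's theorem, it suffices to show
that $\bigcup_{n\ge j}\mathcal U_{n,j}$ is dense for each $j$.

Fix a compactly supported $\bar\mu\in\mathcal X$. Pass to a subsequence along
which $\log\lambda/\log N\to\infty$, and put
$\beta=(\log N\log\lambda)^{-1/2}$. Then $\beta\log N\to0$ and
$\beta\log\lambda\to\infty$. Proposition~\ref{prop:sphere} provides targets
$\mu^{(n)}\to\bar\mu$ in $\mathcal X$ whose displaced targets satisfy
$\nu_N(S)=\beta$. Their second moments are bounded.

For the target $\mu^{(n)}$, let $\nu$ be any law at which $\cE+\cG$ is within
$2$ of its infimum. By \eqref{eq:G} and Lemma~\ref{lem:smooth}(iii),
$\gamma_K(\nu,\nu_N)\le C(\log\lambda/\lambda)^{1/2}$. Let
$t=\lambda^{-1/(4s)}$. Choose a smooth $f$ with $1_S\le f\le1_{S_t}$ and
$\|f\|_\cH\le Ct^{-s}$. Testing against $f$ gives, for large $n$,
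\[
 \nu(S_t)\ge\beta-C\lambda^{-1/4}\sqrt{\log\lambda}\ge\beta/2 .
\]
Since $|S_t|\le Ct$, Jensen's inequality gives
\[
 \cS(\nu)\ge\frac\beta2\log\frac{\beta}{Ct}\ge b\beta\log\lambda
 \longrightarrow\infty .
\]
By Lemma~\ref{lem:cost}(ii), every such $\nu$ has $\cE(\nu)>j$ once $n$ is
large. Thus $\mu^{(n)}\in\mathcal U_{n,j}$ for large $n$ in the subsequence.
As the compactly supported targets are dense, the proof is complete.\qed

\section{Conclusion}

With the unbiased penalty of \cite{Nak2}, near-minimizers of the expected loss
converge at every batch size $N\ge2$. For the biased penalty and a feasible
target, we have shown the following as $\lambda,N\to\infty$.
\begin{enumerate}[label=(\arabic*)]
\item A batch of size $\sqrt\lambda$ suffices for every kernel satisfying (A).
\item No smaller power of $\lambda$ suffices for the Gaussian kernel, at any
target satisfying (B).
\item For Mat\'ern kernels of integer order $s\ge2$, convergence at all targets
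requires $N$ to be at least a positive power of $\lambda$, and any power
suffices. For the Laplace kernel on the line, $N\to\infty$ is enough.
\end{enumerate}

\paragraph{Future directions.}
For the Gaussian kernel we have determined the exponent only. The window
$N^2\ll\lambda\le N^{2+o(1)}$ remains open, as does the threshold for targets
outside (B). Mat\'ern kernels of non-integer order would require a nonlocal
version of Sections~\ref{sec:5.4} and~\ref{sec:5.5}.

\end{document}
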